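# On the Long-Run Equivalence Between Equivariant and Unrestricted Temporal Link Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This work measures what permutation equivariance costs in temporal link prediction. An equivariant model gives equal scores to node pairs that are symmetric in the observed history, so some errors are unavoidable. For $n$ nodes and snapshots of spectral norm at most $\lambda$, we prove two bounds that do not depend on the number of snapshots.

(a) The total squared error that equivariance can force on a temporal graph is $2\lambda^2n\log_2n-O(\lambda^2n)$ in the worst case. Polynomial graph filters already attain this value.

(b) On unweighted snapshots of bounded degree, every link predictor, even one with node identities and unlimited computation, has an equivariant replacement whose total error is larger by at most $O(n^2\log^2n)$ on every input. The replacement uses one fixed linear recurrent encoder and lies within the power of the 2-dimensional Weisfeiler-Leman test. No equivariant architecture improves this bound by more than a logarithmic factor.

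In contrast, predictors that decode equivariant node representations can accumulate error linearly in time.

## 1. Introduction

Temporal graph neural networks combine a graph representation with a sequence representation. Gao & Ribeiro (2022) organized them into two frameworks. *Time-and-graph* models carry node states from one snapshot to the next. *Time-then-graph* models encode the history of every node and edge and apply a static graph neural network (GNN) to the result.

Their theory leaves out link prediction, a central task on temporal graphs, for a principled reason. In their Appendix A.5, two ecosystems evolve identically, so a coyote and a seal receive the same representation. Any decoder of node representations must then link both or neither to a lynx.

Later architectures add pairwise features (Wang et al., 2021; Souza et al., 2022; Lu et al., 2024). These resolve that example, but two obstructions remain. First, no equivariant model can separate two *pairs* that are exchanged by a symmetry of the history. Second, practical models are far from most expressive, so they also confuse pairs and histories that are not symmetric. Existing analyses show that such failures occur. They do not say how much error the failures can cause over the life of a temporal graph.

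We bound this error. The idea is that a forced error enlarges what the model can express afterwards. We measure the gain by a matrix entropy that never exceeds $O(\log n)$, and we charge every forced error to an increase of that entropy.

**Contributions.**

1. We determine the worst-case lifetime error of equivariant link prediction, including its leading constant. Polynomial filters match most-expressive models up to a lower-order term (Theorem 3.2).
2. A linear *time-and-graph* encoder with no learned parameters attains this error up to a constant factor (Theorem 3.3).
3. With a suitable decoder, the same encoder competes with any given predictor on all unweighted inputs at once. The excess error is independent of the horizon, and for bounded degree it is optimal up to a logarithm (Theorem 3.4).
4. The optimal lifetime error requires pairwise features that reach logarithmically many hops (Theorem 3.5).

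## 2. Equivariant and Unrestricted Link Predictors

**Background.** Let $\mathcal V=\{1,\dots,n\}$ with $n\ge4$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 2.1 (Temporal graph).** A temporal graph is a sequence $A=(A_1,\dots,A_T)$ of real symmetric $n\times n$ matrices, called snapshots. Diagonal entries are node attributes and the other entries are edge attributes. The space $\mathbb T_{n,T,\lambda}$ consists of those with $\|A_t\|\le\lambda$ for all $t$. Its *unweighted* part $\mathbb U_{n,T,\lambda}$ consists of those with all entries in $\{0,1\}$.

An unweighted snapshot of maximum degree $\Delta$ has norm at most $\Delta$. Nothing is assumed about how successive snapshots are related, and their union may be the complete graph.

**Definition 2.2 (Link predictor).** A predictor $f$ is a sequence of maps $f_t$ from histories $A_{<t}=(A_1,\dots,A_{t-1})$ to $n\times n$ matrices. Its *lifetime error* is
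$$\operatorname{err}(f,A)=\sum_{t=1}^T\|A_t-f_t(A_{<t})\|_F^2 .$$
It is *equivariant* if $f_t(\Pi A_1\Pi^\top,\dots,\Pi A_{t-1}\Pi^\top)=\Pi f_t(A_{<t})\Pi^\top$ for every permutation matrix $\Pi$.

We denote the family of all equivariant predictors by $\mathcal F_{\rm eq}$. It contains every deterministic equivariant architecture, however expressive. We will use three subfamilies.

**Polynomial filters.** In $\mathcal F_{\rm poly}$, each $f_t$ is a fixed linear combination of $I$ and of products $A_{s_1}\cdots A_{s_j}$ with all $s_i<t$. These are *time-then-graph* models whose score for $(u,v)$ is linear in the time-labelled walk counts between $u$ and $v$.

**Linear time-and-graph.** Put $B_t=A_t/(2\lambda)$ and $C_t=(I-B_t^2)^{1/2}$, and define
$$S_t=\begin{pmatrix}B_t&C_t\\C_t&-B_t\end{pmatrix},\qquad P_t^\pm=\tfrac12(I\pm S_t).$$
Since $S_t$ is symmetric and $S_t^2=I$, the graph filters $P_t^\pm$ are complementary orthogonal projectors. The state at time $t$ consists of *channels* $W_\sigma\in\mathbb R^{2n\times2n}$, indexed by $\sigma\in\{+,-\}^t$ and updated by
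$$W_\emptyset=I,\qquad W_{\sigma\pm}=P_t^\pm W_\sigma\quad(\sigma\in\{+,-\}^{t-1}).\tag{1}$$
Node $u$ holds rows $u$ and $n+u$ of every channel. Thus (1) is a linear *time-and-graph* recursion started from one-hot node states.

Sum pooling gives the permutation-invariant *Gram matrix*
$$G_t[\sigma,\sigma']=\tfrac1{2n}\operatorname{tr}(W_\sigma^\top W_{\sigma'}).$$
Links are scored by inner products of node states:
$$D_t(M)=2\lambda\Big[\sum_{\sigma,\sigma'\in\{+,-\}^{t-1}}M[\sigma,\sigma']\,W_\sigma W_{\sigma'}^\top\Big]_{\mathcal V\times\mathcal V}.\tag{2}$$
The brackets select the upper-left $n\times n$ block. A *linear time-and-graph predictor* has the form $f_t=D_t(\varphi_t(G_{t-1}))$, where the *decoder* $\varphi_t$ is any function whose values are matrices of norm at most 1. Relabelling the nodes conjugates every channel by $\operatorname{diag}(\Pi,\Pi)$, so $f$ is equivariant.

There is no need to store $2^t$ channels. The recursion commutes with orthogonal changes of the channel index, and diagonalizing $G_t$ leaves at most $4n^2$ nonzero channels.

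**Bounded reach.** An equivariant predictor has *reach* $L$ if there are equivariant node representations $z_{t,u}$ of $A_{<t}$ and functions $\psi_t$ with the following property. Whenever $u$ and $v$ are more than $L$ hops apart in the union of the past snapshots, their score is $\psi_t(z_{t,u},z_{t,v})$. Closer pairs may be scored in any equivariant way.

Reach 0 covers all decoders of the node representations of Gao & Ribeiro, including the most expressive ones. Reach 1 also allows the history of the queried edge, and reach 2 allows common neighbors.

## 3. Expressivity of Equivariant Temporal Link Predictors

We first measure a family by the error that no choice of its parameters can remove.

**Definition 3.1 (Unavoidable error).** For a family $\mathcal F$ of predictors and a domain $\mathcal U$ of temporal graphs,
$$\mathcal E(\mathcal F,\mathcal U)=\sup_{A\in\mathcal U}\ \inf_{f\in\mathcal F}\operatorname{err}(f,A).$$

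The parameters may depend on $A$, so unrestricted predictors have unavoidable error zero. Hence $\mathcal E(\mathcal F_{\rm eq},\mathcal U)$ isolates the error caused by symmetry.

**Theorem 3.2 (Lifetime Price of Equivariance).** *For $T\ge2\log_2n$,*
$$2\lambda^2n(\log_2n-3)\ \le\ \mathcal E(\mathcal F_{\rm eq},\mathbb T_{n,T,\lambda})\ \le\ \mathcal E(\mathcal F_{\rm poly},\mathbb T_{n,T,\lambda})\ \le\ 2\lambda^2n\log_2n .$$
*The upper bound holds for every $T$. For unweighted graphs, $T\ge n$ and every integer $1\le s<n/2$,*
$$\mathcal E(\mathcal F_{\rm eq},\mathbb U_{n,T,\sqrt s})\ \ge\ \max\{n(\log_2n-3),\ sn/6\}.$$

The proof is in Appendix A.1. The predictions available to polynomial filters form a matrix algebra that grows with time. We give each algebra an entropy between $0$ and $2\ln n$. A snapshot at squared distance $d$ from the algebra raises the entropy by at least $d\ln2/(\lambda^2n)$.

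For unweighted snapshots of degree at most $\Delta$, rounding gives at most $8\Delta^2n\log_2n$ wrong entries in total, however many links appear and disappear.

A polynomial filter may revisit old snapshots in any order. The next result shows that one forward pass is enough.

**Theorem 3.3 (Linear Time-and-graph Expressivity).** *For every $A\in\mathbb T_{n,T,\lambda}$, some linear time-and-graph predictor $f$ with constant functions $\varphi_t$ satisfies*
$$\operatorname{err}(f,A)\le64\lambda^2n\ln(2n).$$
*At an additional error of $\lambda^2n$, each update can be carried out with $O(\log 2T)$ linear message-passing layers.*

In Appendix A.2 we choose the decoders explicitly and charge their error to the entropy of $G_t$.

So far, parameters were fitted to a single temporal graph. Our main theorem removes this dependence: the predictor is fixed before any snapshot is seen.

**Theorem 3.4 (Long-Run Equivalence).** *There are absolute constants $C,c>0$ such that the following hold.*

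*(a) Let $\lambda\ge1$ and let $g$ be any predictor, equivariant or not. There is a linear time-and-graph predictor $f$ such that*
$$\operatorname{err}(f,A)\le\operatorname{err}(g,A)+C\lambda^4n^2\ln^2n\qquad\text{for all }A\in\mathbb U_{n,T,\lambda}.$$

*(b) If $T\ge n+n\log_2n$, there is a predictor $g$ such that every equivariant $f$ has*
$$\operatorname{err}(f,A)\ge\operatorname{err}(g,A)+c\,n^2\ln n\qquad\text{for some }A\in\mathbb U_{n,T,1}.$$

The proof is in Appendix A.3. The entropy bound shows that the snapshots contain only $O(\lambda^2n\log^2n)$ bits in total beyond what the Gram matrices record. A competitor can gain an advantage only by using up this hidden information. A minimax argument turns the resulting average-case bound into a bound on every input.

In part (a), $g$ may be the Bayes-optimal forecaster of any random process on $\mathbb U_{n,T,\lambda}$. Neither stationarity nor exchangeability is required. It may also be a most-expressive *time-then-graph* model, or a model with learned node identities.

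The predictor $f$ is determined by the 2-dimensional Weisfeiler-Leman (2-WL) coloring of the aggregated history. Here 2-WL is the refinement of pairs that is matched by the networks of Maron et al. (2019). Indeed, the domain is finite, so $C_t$ is one fixed polynomial in $A_t$, and stable 2-WL colors determine the entries and traces of all products of snapshots. For bounded degree, therefore, all higher WL levels and node identities together save at most $O(n^2\log^2n)$ error over any horizon.

Finally, the pairwise scores in (2) cannot be replaced by short-range features.

**Theorem 3.5 (Reach).** *Let $\mathcal F_L$ be the family of predictors of reach $L$.*

*(a) $\mathcal E(\mathcal F_0,\mathbb U_{n,T,1})\ge nT/4$.*

*(b) If $1\le L\le\ln(n/4)$ and $T\ge n$, then $\mathcal E(\mathcal F_L,\mathbb U_{n,T,1})\ge (L/e)(n/4)^{1+1/L}$.*

*(c) On unweighted snapshots of degree at most $\Delta$, reach $\lceil\log_2n\rceil$ has unavoidable error $O(\Delta^2n\log n)$.*

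The proof is in Appendix A.4. Part (a) shows that the obstruction of Gao & Ribeiro can recur at every step. By (b), edge histories still leave error $\Omega(n^2)$. For bounded degree, reach $\Theta(\log n)$ is necessary and sufficient for the optimal order $n\log n$.

## 4. Related Work

**Temporal expressivity.** Gao & Ribeiro (2022), Souza et al. (2022) and Wałęga & Rawson (2024) compare temporal architectures by the inputs they distinguish. Sälzer et al. (2025) compare them by the logical properties they express. To our knowledge, the cumulative error caused by equivariance or limited expressivity has not been bounded in this literature.

**Link representations.** Srinivasan & Ribeiro (2020) showed that equivariant node representations are insufficient for links and that joint representations of pairs are the appropriate object. CAW (Wang et al., 2021) and PINT (Souza et al., 2022) build pairwise features from time-respecting walks. TPNet (Lu et al., 2024) is the closest architecture to ours: it propagates node features linearly and decodes their inner products. We borrow that form, with different filters and more channels. Its guarantee concerns the accuracy of random projections of walk matrices, whereas ours concern prediction error.

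**Chains of matrix algebras.** Lichter et al. (2019) bound the number of WL iterations using the fact that chains of semisimple algebras of $n\times n$ matrices have length $O(n)$. Döring & Neuen (2026) sharpen that analysis. The chain bound gives $O(\lambda^2n^2)$ in Theorem 3.2, which is the best estimate we know to follow directly from earlier work.

**Entropy methods.** Our potential for algebras is modelled on the entropy of Connes & Størmer (1975). The entropy of $G_t$ is the quantity used by Alicki & Fannes (1994). Bounding a process by the entropy that successive measurements add is an idea from Nayak (1999). The matrix $S_t$ is the dilation of Halmos (1950), and the decoder in Lemma A.2 is the optimal measurement of Helstrom (1976). Combining Pinsker's inequality with the chain rule is standard in universal prediction (Merhav & Feder, 1998).

**Spanners.** Theorem 3.5(c) uses the bound on parallel greedy spanners of Bodwin et al. (2025); see also Popova & Tzalik (2026). Part (b) is the greedy Gilbert-Varshamov construction.

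## 5. Conclusion and Future Work

The cost of equivariance in temporal link prediction does not grow with the horizon, and a linear recurrent encoder comes close to the least possible cost. These are expressivity results. The encoder has polynomial width, the decoders are arbitrary and depend on time, and we make no claim about how easily they are learned.

Two quantitative gaps remain. The two parts of Theorem 3.4 differ by a factor $\log n$ at bounded degree. For unweighted snapshots with $\lambda^2<n/2$, the unavoidable error is only known to lie between the orders $n(\lambda^2+\log n)$ and $\lambda^2n\log n$.

## A. Proofs

For a positive semidefinite operator $X$, let $\operatorname{Ent}(X)=-\operatorname{tr}(X\ln X)$, with $0\ln0=0$. We use four standard facts. For the first three see Carlen (2010), and for the last see Topsøe (2001).

- **(F1)** $\operatorname{Ent}$ is continuous and strictly concave. If $\operatorname{tr}X=1$, then $0\le\operatorname{Ent}(X)\le\ln\operatorname{rank}X$.
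- **(F2)** If $0\prec X\preceq Y$, then $\ln X\preceq\ln Y$.
- **(F3)** If $X,Y\succ0$, then $\operatorname{tr}X(\ln X-\ln Y)\ge\operatorname{tr}(X-Y)$.
- **(F4)** For $q\in[0,1]$, $h(q):=-q\ln q-(1-q)\ln(1-q)\ge4q(1-q)\ln2$.

The lower bounds use two observations. An equivariant prediction is invariant under every automorphism of the history. Also, if $r$ entries receive a common score $x$, and one of them equals 1 while the others equal 0, then their error is
$$(1-x)^2+(r-1)x^2\ge1-1/r.\tag{3}$$

### A.1. Lifetime Price of Equivariance

**Roadmap:** We define the entropy of an algebra, show that it pays for approximation error, and sum over time. We then build temporal graphs on which the bound is nearly attained.

Put $\tau=\frac1n\operatorname{tr}$ and give $\mathbb R^{n\times n}$ the inner product $\langle X,Y\rangle=\tau(X^\top Y)$. Let $\Lambda_X$ be the operator $Y\mapsto XY$ on this space. Its adjoint is $\Lambda_{X^\top}$. We write $\operatorname{Tr}$ for the trace of operators on this $n^2$-dimensional space.

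An *algebra* is a subspace of $\mathbb R^{n\times n}$ that contains $I$ and is closed under products and transposes. It contains the spectral projectors of each of its symmetric elements, because they are polynomials in that element.

For an algebra $\mathcal A$, let $\mathcal D(\mathcal A)$ be the set of positive semidefinite operators $\rho$ on $\mathbb R^{n\times n}$ with range in $\mathcal A$ such that
$$\operatorname{Tr}(\rho\Lambda_X)=\tau(X)\qquad\text{for all }X\in\mathbb R^{n\times n}.$$
Taking $X=I$ gives $\operatorname{Tr}\rho=1$. The set is convex and compact, and it contains the projector onto the span of $I$. By (F1),
$$\Phi(\mathcal A):=\max_{\rho\in\mathcal D(\mathcal A)}\operatorname{Ent}(\rho)\in[0,2\ln n],$$
and the maximizer is unique.

**Lemma A.1 (Entropy Increment).** *Let $\mathcal A\subseteq\mathcal B$ be algebras, and let $X\in\mathcal B$ be symmetric with $\|X\|\le1$. Then*
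$$\min_{Y\in\mathcal A}\|X-Y\|_F^2\le\frac n{\ln2}\big(\Phi(\mathcal B)-\Phi(\mathcal A)\big).$$

*Proof.* **First, we reduce to an involution.** The matrix $X$ is a combination of its spectral projectors with coefficients in $[-1,1]$. Squared distance to $\mathcal A$ is convex in these coefficients, so it is maximized when they are all $\pm1$. It therefore suffices to treat a symmetric $S\in\mathcal B$ with $S^2=I$.

Let $P^\pm=(I\pm S)/2$, and let $Q^\pm$ be their orthogonal projections onto $\mathcal A$. These are symmetric, and $Q^++Q^-=I$. Write $Q^+=\sum_iq_iR_i$ with spectral projectors $R_i\in\mathcal A$. Since
$$q_i\tau(R_i)=\langle R_i,Q^+\rangle=\langle R_i,P^+\rangle\in[0,\tau(R_i)],$$
we have $q_i\in[0,1]$.

**Next, we use the symmetry of the maximizer.** Let $\rho$ attain $\Phi(\mathcal A)$, and let $U\in\mathcal A$ be symmetric with $U^2=I$. The operator $\Lambda_U\rho\Lambda_U$ has range in $\mathcal A$, and
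$$\operatorname{Tr}(\Lambda_U\rho\Lambda_U\Lambda_Y)=\tau(UYU)=\tau(Y)\qquad\text{for all }Y.$$
So it lies in $\mathcal D(\mathcal A)$. It has the same spectrum as $\rho$, and hence equals $\rho$ by uniqueness.

Taking $U=2R_i-I$ shows that $\rho$ commutes with each $\Lambda_{R_i}$. Thus the operators $\rho_i=\rho\Lambda_{R_i}$ are positive semidefinite, have mutually orthogonal ranges, sum to $\rho$, and have traces $\tau(R_i)$.

**Finally, we construct an element of $\mathcal D(\mathcal B)$ with larger entropy.** Set
$$\rho'=\Lambda_{P^+}\rho\Lambda_{P^+}+\Lambda_{P^-}\rho\Lambda_{P^-}=\tfrac12(\rho+\Lambda_S\rho\Lambda_S).$$
The preceding trace computation, with $S$ in place of $U$, gives $\rho'\in\mathcal D(\mathcal B)$. The two operators $\Lambda_{P^\pm}\rho\Lambda_{P^\pm}$ have orthogonal ranges. Their nonzero eigenvalues are those of $\rho^{1/2}\Lambda_{P^\pm}\rho^{1/2}$.

For $Y,Y'\in\mathcal A$ we have $YY'^\top\in\mathcal A$, so
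$$\langle Y,P^\pm Y'\rangle=\langle YY'^\top,P^\pm\rangle=\langle YY'^\top,Q^\pm\rangle=\langle Y,Q^\pm Y'\rangle .$$
Since $\rho^{1/2}$ has range in $\mathcal A$, it follows that
$$\rho^{1/2}\Lambda_{P^+}\rho^{1/2}=\sum_iq_i\rho_i,\qquad\rho^{1/2}\Lambda_{P^-}\rho^{1/2}=\sum_i(1-q_i)\rho_i .$$
Now $\operatorname{Ent}(q\rho_i)=q\operatorname{Ent}(\rho_i)-\tau(R_i)\,q\ln q$. Together with (F4), this gives
$$\operatorname{Ent}(\rho')-\operatorname{Ent}(\rho)=\sum_i\tau(R_i)h(q_i)\ge\ln2\,\Big(1-\tau\big((2Q^+-I)^2\big)\Big).$$
The matrix $2Q^+-I$ is the projection of $S$ onto $\mathcal A$, and $\tau(S^2)=1$. By Pythagoras, the last bracket equals $\frac1n\min_{Y\in\mathcal A}\|S-Y\|_F^2$. As $\Phi(\mathcal B)\ge\operatorname{Ent}(\rho')$, the lemma follows. ∎

*Proof of Theorem 3.2.* **Upper bound.** Let $\mathcal A_t$ be the algebra generated by $A_1,\dots,A_t$, with $\mathcal A_0=\mathbb RI$. Choose a polynomial $f_t$ whose value at $A_{<t}$ is the element of $\mathcal A_{t-1}$ nearest to $A_t$. Lemma A.1, applied to $A_t/\lambda$, gives
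$$\operatorname{err}(f,A)\le\frac{\lambda^2n}{\ln2}\sum_t\big(\Phi(\mathcal A_t)-\Phi(\mathcal A_{t-1})\big)\le2\lambda^2n\log_2n .$$
The middle inequality of the theorem holds because $\mathcal F_{\rm poly}\subseteq\mathcal F_{\rm eq}$.

**Lower bound on $2^k$ nodes.** By scaling, take $\lambda=1$. Identify the nodes with $\mathbb F_2^k$, with standard basis $e_1,\dots,e_k$.

For $1\le t\le k$, let $A_t[u,v]=\mathbf 1[v=u+e_t]$. Every affine bijection whose linear part fixes $e_1,\dots,e_{t-1}$ is an automorphism of $A_{<t}$. These maps act transitively on the pairs with $u+v\notin\operatorname{span}(e_1,\dots,e_{t-1})$. Each row has at least $2^{k-1}$ such pairs, and exactly one is an edge of $A_t$. By (3), step $t$ costs at least $2^k-2$. This first phase therefore costs at least $k(2^k-2)\ge(k-1)2^k$.

For $1\le j<k$, let $A_{k+j}[u,v]=(-1)^{u_j}\mathbf 1[v=u+e_k]$. This matrix is symmetric and has norm 1. Translation by $e_j$ preserves all earlier snapshots and negates $A_{k+j}$. Every equivariant prediction is therefore orthogonal to $A_{k+j}$ and costs at least $2^k$. This second phase also costs at least $(k-1)2^k$.

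**Lower bound for all $n$.** Write $n=\sum_{i\ge0}2^{k_i}$ with $k_0>k_1>\cdots$. Run the construction simultaneously on disjoint blocks of these sizes, padding with empty snapshots. An automorphism of one block extends by the identity, so the bounds add.

The numbers $p_i=2^{k_i}/n$ satisfy $\sum_{i\ge j}p_i\le2^{-j}$. Gibbs' inequality with the weights $2^{-i-1}$ gives
$$-\sum_ip_i\log_2p_i\le\sum_i(i+1)p_i\le2 .$$
Hence each phase costs at least $\sum_i(k_i-1)2^{k_i}\ge n(\log_2n-3)$.

**Unweighted graphs.** The first phase is unweighted, which gives the first term of the maximum.

For the second term, form $\lfloor n/(2s+1)\rfloor\ge n/(6s)$ groups, each with $s$ leaves and $s+1$ hubs. At time $t\le s$, join hub $t$ of each group to all leaves of that group. This snapshot has norm $\sqrt s$. Exchanging hubs $t$ and $t+1$ preserves the history. By (3), applied to both orientations, each leaf costs at least 1 per step. The total is at least $s^2\cdot n/(6s)=sn/6$. ∎

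### A.2. Linear Time-and-graph Expressivity

Let $Z_t$ be the matrix obtained by placing all channels at time $t$ side by side. By (1) and induction, $Z_tZ_t^\top=I$. The sum in (2) equals $Z_{t-1}(M\otimes I)Z_{t-1}^\top$, so
$$\|D_t(M)\|\le2\lambda\|M\|.\tag{4}$$
Moreover, $G_t$ is positive semidefinite, has trace 1, and has rank at most $4n^2$. Setting $\delta_t=\operatorname{Ent}(G_t)-\operatorname{Ent}(G_{t-1})$, we get from (F1) that
$$\sum_{t=1}^T\delta_t\le2\ln(2n).\tag{5}$$

**Lemma A.2 (One-Step Decoding).** *The matrix $G_t$ determines $G_{t-1}$. It also determines a matrix $M_t$ with $\|M_t\|\le1$ and*
$$\|A_t-D_t(M_t)\|_F^2\le32\lambda^2n\,\delta_t .$$

*Proof.* Write $G=G_{t-1}$, and define the symmetric matrix
$$K[\sigma,\sigma']=\tfrac1{2n}\operatorname{tr}(W_\sigma^\top S_tW_{\sigma'}),\qquad\sigma,\sigma'\in\{+,-\}^{t-1}.$$
Since $P_t^\pm$ are complementary projectors, $G_t$ is block diagonal with blocks $G^\pm=(G\pm K)/2$. So $G_t$ determines both $G$ and $K$. Let $M_t=\operatorname{sign}(K)$, where sign and absolute value are applied to eigenvalues.

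**The error is controlled by $1-\operatorname{tr}|K|$.** The symmetric matrix $Q=Z_{t-1}(M_t\otimes I)Z_{t-1}^\top$ has norm at most 1, and
$$\operatorname{tr}(S_tQ)=2n\operatorname{tr}(M_tK)=2n\operatorname{tr}|K| .$$
Both $\|S_t\|_F^2$ and $\|Q\|_F^2$ are at most $2n$, so $\|S_t-Q\|_F^2\le4n(1-\operatorname{tr}|K|)$. Taking upper-left blocks and multiplying by $(2\lambda)^2$ yields
$$\|A_t-D_t(M_t)\|_F^2\le16\lambda^2n\,(1-\operatorname{tr}|K|).$$

**The entropy gain is at least half of $1-\operatorname{tr}|K|$.** Put $Y=(G+|K|)/2$, so that $G^\pm\preceq Y$. If $G^\pm$ are positive definite, (F2) gives
$$\operatorname{Ent}(G_t)=\operatorname{Ent}(G^+)+\operatorname{Ent}(G^-)\ge-\operatorname{tr}(G\ln Y).$$
Then (F3) gives
$$\delta_t\ge\operatorname{tr}G(\ln G-\ln Y)\ge\operatorname{tr}(G-Y)=\tfrac12(\operatorname{tr}G-\operatorname{tr}|K|).$$
In general, apply this argument with $G+\varepsilon I$ in place of $G$ and let $\varepsilon\downarrow0$. Since $\operatorname{tr}G=1$, the lemma follows. ∎

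*Proof of Theorem 3.3.* For the given $A$, let $\varphi_t$ be the constant function with value $M_t$. Lemma A.2 and (5) give the first claim.

For the second, replace $C_t$ by the Taylor polynomial of $\sqrt{1-x^2}$ of degree $2j$, evaluated at $B_t$. This takes $2j$ rounds of linear message passing. The nonconstant Taylor coefficients have absolute sum 1 and $\|B_t\|\le1/2$, so $C_t$ changes by at most $\eta=4^{-j-1}$ in norm. Choose $j=O(\log2T)$ with $\eta\le1/(144T^2)$.

We have $Z_t=[P_t^+\ P_t^-]\operatorname{diag}(Z_{t-1},Z_{t-1})$. The first factor has norm 1 and changes by at most $\eta$. By induction, $Z_t$ changes by at most $(1+\eta)^T-1\le2T\eta$. The same holds if channels are mixed and discarded as in Section 2, since that multiplies $Z_t$ by a fixed matrix of norm 1.

Each prediction therefore changes by at most $12\lambda T\eta$ in norm. By (4), $\|A_t-D_t(M_t)\|\le3\lambda$. The lifetime error thus grows by at most
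$$Tn\big(72\lambda^2T\eta+144\lambda^2T^2\eta^2\big)\le144\lambda^2nT^2\eta\le\lambda^2n.\qquad∎$$

### A.3. Long-Run Equivalence

**Roadmap:** We first let $A$ be random and bound the information that the Gram matrices miss. We then replace $M_t$, which depends on the snapshot being predicted, by its conditional expectation. A minimax argument removes the randomness.

Let $A$ have any distribution $\mathcal P$ on the finite set $\mathbb U_{n,T,\lambda}$. Write $\mathsf H$ for Shannon entropy in nats. Let $\mu_t$ be the conditional law of $G_t$ given $A_{<t}$, and let $\nu_t$ be its conditional law given $G_{t-1}$. Each of $A_{<t}$ and $G_t$ determines $G_{t-1}$. So the mutual information of $A_{<t}$ and $G_t$ given $G_{t-1}$ is
$$J_t:=\mathbb E\,\mathrm{KL}(\mu_t\,\|\,\nu_t)=\mathsf H(A_{<t}\mid G_{t-1})-\mathsf H(A_{<t}\mid G_t).$$

**Lemma A.3 (Hidden Information).** $\displaystyle\sum_{t=1}^TJ_t\le512\lambda^2n\ln^2(2n)$.

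*Proof.* From $A_{<t}$ and $G_t$ we can compute $D_t(M_t)$ and $b_t:=128\lambda^2n\delta_t$. Round each entry of $D_t(M_t)$ to the nearer of 0 and 1. Every wrongly rounded entry contributes at least $1/4$ to the squared error. By Lemma A.2, the rounded matrix differs from $A_t$ in at most $b_t$ entries.

This leaves at most $(n^2+1)^{b_t}\le(2n)^{2b_t}$ possibilities for $A_t$. By (5),
$$\sum_t\mathsf H(A_t\mid A_{<t},G_t)\le2\ln(2n)\,\mathbb E\sum_tb_t\le512\lambda^2n\ln^2(2n).$$

Put $a_t=\mathsf H(A_1,\dots,A_t\mid G_t)$. The chain rule gives
$$a_t=a_{t-1}-J_t+\mathsf H(A_t\mid A_{<t},G_t).$$
Summing over $t$ and using $a_0=0$ and $a_T\ge0$ proves the claim. ∎

*Proof of Theorem 3.4(a).* **First, we fix the distribution.** Let $\varphi_t(G_{t-1})=\mathbb E[M_t\mid G_{t-1}]$, and let $\varphi_t$ be zero on values of probability zero. These matrices have norm at most 1, so they define a linear *time-and-graph* predictor $f$.

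Let $p_t=\mathbb E[A_t\mid A_{<t}]$. Conditional expectation is the orthogonal projection onto functions of the history, so for every $g$,
$$\mathbb E\big[\operatorname{err}(f,A)-\operatorname{err}(g,A)\big]\le\sum_t\mathbb E\|p_t-f_t\|_F^2 .$$
The linear map $D_t$ depends only on $A_{<t}$. Therefore
$$p_t-f_t=\mathbb E\big[A_t-D_t(M_t)\mid A_{<t}\big]+D_t\big(\mathbb E_{\mu_t}M_t-\mathbb E_{\nu_t}M_t\big).$$

By Jensen's inequality, Lemma A.2 and (5), the expected squared norms of the first terms sum to at most $64\lambda^2n\ln(2n)$.

By (4), the second term has Frobenius norm at most $2\lambda\sqrt n\,\|\mu_t-\nu_t\|_1$. Pinsker's inequality, $\|\mu_t-\nu_t\|_1^2\le2\,\mathrm{KL}(\mu_t\|\nu_t)$, bounds its expected squared norm by $8\lambda^2nJ_t$.

Using $\|X+Y\|_F^2\le2\|X\|_F^2+2\|Y\|_F^2$ and Lemma A.3, we obtain
$$\mathbb E\big[\operatorname{err}(f,A)-\operatorname{err}(g,A)\big]\le R:=128\lambda^2n\ln(2n)+8192\lambda^4n^2\ln^2(2n).\tag{6}$$

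**Then, we remove the distribution.** Fix $g$. Only finitely many Gram matrices occur on $\mathbb U_{n,T,\lambda}$, so the tuples $\varphi=(\varphi_t)$ of decoders form a compact convex subset of a Euclidean space. The predictions $f^\varphi$ are linear in $\varphi$. Hence
$$F(\varphi,\mathcal P)=\mathbb E_{A\sim\mathcal P}\big[\operatorname{err}(f^\varphi,A)-\operatorname{err}(g,A)\big]$$
is continuous, convex in $\varphi$ and linear in $\mathcal P$. For such a function on compact convex sets, the minimax theorem (Sion, 1958) gives
$$\min_\varphi\max_{\mathcal P}F=\max_{\mathcal P}\min_\varphi F .$$
The right side is at most $R$ by (6). A minimizing $\varphi$ on the left therefore has excess error at most $R$ under every point mass, that is, on every input. Finally, $R=O(\lambda^4n^2\ln^2n)$ for $\lambda\ge1$. ∎

*Proof of Theorem 3.4(b).* Let $b=\lfloor\log_2n!\rfloor$, and fix distinct permutations $\pi_x$ of $\mathcal V$ indexed by $x\in\{0,1\}^b$. Draw $x$ uniformly and write $\pi=\pi_x$. Define the snapshots as follows.

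- For $t<n$, the snapshot is the single edge $\{\pi(t),\pi(t+1)\}$.
- At time $n-1+j$, for $1\le j\le b$, it is the matching $\{\{\pi(2i-1),\pi(2i)\}:i\le n/2\}$ if $x_j=1$, and it is empty if $x_j=0$.
- All later snapshots are empty.

Let $g_t=\mathbb E[A_t\mid A_{<t}]$. No predictor has smaller expected error than $g$ at any step. The first $n-1$ snapshots determine $\pi$, and hence $x$, so $g$ makes no error after them.

The history before time $n-1+j$ is the relabelling by $\pi$ of a temporal graph that depends only on $x_1,\dots,x_{j-1}$. An equivariant score for $(\pi(2i-1),\pi(2i))$, or for the reversed pair, is therefore independent of $x_j$. Each of these $2\lfloor n/2\rfloor$ entries has expected error at least $1/4$.

The expected excess error of $f$ is thus at least $b\lfloor n/2\rfloor/2=\Omega(n^2\log n)$, and some input attains at least the expectation. ∎

### A.4. Reach

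*Proof of Theorem 3.5.* **Lower bounds.** Choose $m=2^k$ with $n/2<m\le n$. Identify $m$ nodes with $\mathbb F_2^k$ and leave the others isolated. For nonzero vectors $y_t$, let $A_t[u,v]=\mathbf 1[v=u+y_t]$.

Translations preserve every history, so these $m$ nodes always have equal equivariant representations. Two of them, $u$ and $v$, are within $L$ hops before time $t$ exactly when $u+v$ lies in the set $N_t$ of sums of at most $L$ of $y_1,\dots,y_{t-1}$. All their other pairs receive a common score. If $y_t\notin N_t$ and $|N_t|\le m/2$, then (3) shows that step $t$ costs at least $m/2>n/4$.

For $L=0$ we have $N_t=\{0\}$, so these conditions hold at every step. This proves (a).

For (b), put $r=(L/e)(m/2)^{1/L}$. The hypothesis on $L$ gives $r\ge L$. Whenever $t-1\le r$,
$$|N_t|\le\sum_{i\le L}\binom{t-1}i\le(er/L)^L=m/2 .$$
We can therefore choose $y_t\notin N_t$ for $\lfloor r\rfloor+1$ steps. The chosen vectors are distinct, so this takes at most $n\le T$ steps. The total error is at least $rm/2\ge(L/e)(n/4)^{1+1/L}$.

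**Upper bound.** Let $L=\lceil\log_2n\rceil$. Use the polynomial filter of Theorem 3.2 on pairs within $L$ hops, and predict 0 elsewhere. This predictor has reach $L$. Call an edge of $A_t$ *far* if its endpoints were more than $L$ hops apart before time $t$. The lifetime error is at most $2\Delta^2n\log_2n$ plus twice the number of far edges.

We use Theorem 1.3 of Bodwin et al. (2025). Suppose a graph is the union of a sequence of matchings, and every edge joins nodes at distance more than $L\ge2$ in the union of the earlier matchings. Then the graph has arboricity $O(Ln^{2/L})$, and hence $O(Ln^{1+2/L})$ edges.

By greedy edge coloring, the far edges of each snapshot contain a matching with at least a $1/(2\Delta)$ fraction of them. These matchings satisfy the hypothesis, since deleting edges cannot shorten distances. So there are $O(\Delta Ln^{1+2/L})=O(\Delta n\log n)$ far edges, which proves (c). ∎
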